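\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hinf}{H^\infty}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Robust regulation with infinitely many inputs and outputs]{Robust regulation over $H^\infty$ with infinitely many inputs and outputs: solvability and the limits of the transmission zero condition}
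\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize solvability of the robust regulation problem for proper transfer functions between separable Hilbert spaces, with stability in the $\Hinf$ sense. Robustness forces the signal generator to have a scalar denominator $\theta$ with a proper inverse. A stabilizable plant can then be robustly regulated exactly when it has a bounded analytic right inverse on a sublevel set of $|\theta|$. Davison's transmission zero condition, which asks only for pointwise right inverses, is not sufficient: an explicit lossless transport equation satisfies it uniformly on the closed right half-plane and has no robust regulator for constant references. We determine all generators for which the condition is sufficient. We also prove it sufficient when some stable closed loop is uniformly continuous, and we find the missing condition when the number of redundant inputs is bounded. The obstruction is visible in finite dimensions. Consider rational plants of unrestricted size that are contractive for $\re s>-\eps$ and satisfy $PP^*\ge\delta^2I$ on the right half of the unit disc. As $\eps\to0$, their worst-case optimal cost of tracking constants is $\eps^{-(1-\delta^2)/(1+\delta^2)+o(1)}$.
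\end{abstract}

\maketitle

\section{Introduction}

A regulator is useful only if it keeps working when the plant differs from its model. The robust regulation problem asks for a stabilizing controller that tracks a given class of signals both for the nominal plant and for its perturbations. Two theorems settle the finite-dimensional case. The controller must contain an internal model of the signals \cite{FW}. For a stabilizable plant, such a controller exists exactly when the plant has full row rank at every unstable pole of the signal generator \cite{Dav,Vid}. We call the latter requirement the \emph{transmission zero condition}.

Laakkonen and Quadrat \cite{LQ} gave algebraic forms of both theorems for single-input single-output plants over an integral domain. If $\theta$ is the denominator of a weakly coprime factorization of the generator, their solvability condition for a stabilizable plant $p$ is the equation $\alpha\theta-\beta p=1$. Laakkonen \cite{Laa} extended the theory to matrices. Over $\Hinf$, the corona theorem \cite{Car} and its matrix version \cite{Nik} turn such equations into a uniform transmission zero condition.

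This argument needs finitely many outputs. If the regulated quantity is a spatial profile, the transfer functions are operator-valued. There is then no field of fractions, and the corona theorem is false \cite{Tre}. State space methods do allow infinite-dimensional outputs, either for finitely many frequencies and exponential stability \cite{Pau}, or for infinitely many frequencies and strong stability \cite{HP}. They do not decide whether the transmission zero condition characterizes solvability for general plants and generators. A related question arises for large finite-dimensional systems: does the distance from transmission zeros control the cost of regulation, independently of the size of the plant?

We answer both questions for proper transfer functions between separable Hilbert spaces and $\Hinf$ stability. The results are the following.
\begin{itemize}
\item Robust regulation of an operator-valued generator forces it to have a scalar denominator $\theta$ with $\theta^{-1}$ proper, and $\theta^{-1}I$ is the internal model (Theorem~\ref{thm:imp}).
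\item For such a generator and a stabilizable plant, the problem is solvable if and only if the plant has a bounded analytic right inverse on some set $\{|\theta|<\eta\}$. The accompanying estimates do not involve the dimensions of the spaces (Theorem~\ref{thm:solv}).
\item The transmission zero condition is sufficient if some stable closed loop is uniformly continuous (Theorem~\ref{thm:uc}). If the number of redundant inputs is bounded, the exact additional requirement is a curvature bound (Theorem~\ref{thm:curv}).
\item With an infinite-dimensional output space, the condition is sufficient for all stabilizable plants if and only if $\theta$ is a unit times a Carleson--Newman Blaschke product. A single transport equation is a counterexample for every other $\theta$, including those of constant, sinusoidal and periodic signals (Theorem~\ref{thm:gen}).
\item For polynomial references and stable contractive plants with a given transmission zero margin, we find the exact power at which the worst-case cost grows as the decay rate of the plant tends to zero. The power is the same for rational matrices (Theorem~\ref{thm:cost}).
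\end{itemize}

The proofs use several ideas from function theory. Lemma~\ref{lem:ext} is an operator version of Carleson's interpolation from sublevel sets \cite{Car}, proved by Wolff's method \cite{Gar}. The relation between analytic projections and curvature, and the method of Lemma~\ref{lem:sharp}, are due to Treil and Wick \cite{TW05,TW09}; see also \cite{KT}. Theorem~\ref{thm:uc} adapts Allan's localization of one-sided inverses \cite{All}. Unlike the operator corona theorem of \cite{Bru}, it needs no compactness of the range. Our transport equation is modelled on the M\"obius covariant characteristic functions of the weighted Bergman shifts \cite{BM}. That those functions have no bounded analytic one-sided inverse is not new, and follows from \cite{SNF}.

Section~\ref{sec:form} sets up the problem, and Sections~\ref{sec:imp} and~\ref{sec:solv} treat the internal model and solvability. Section~\ref{sec:tz} examines the transmission zero condition and Section~\ref{sec:cost} the cost. Examples and closing comments are in Sections~\ref{sec:ex} and~\ref{sec:end}.

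\section{The problem formulation}\label{sec:form}

All Hilbert spaces are complex and separable. The input space is $U$, the output space is $Y\neq\{0\}$, and $\pi_Y,\pi_U$ are the coordinate maps of $Y\oplus U$. We write $\C_+=\{\re s>0\}$.

An operator-valued function is \emph{proper} if it is analytic and bounded on some right half-plane. Proper functions that agree on a half-plane are identified. A proper function is \emph{stable} if it extends to a bounded analytic function on $\C_+$. The scalar stable functions form the ring $\Hinf$.

The \emph{coefficients} of $F$ are the scalar functions $\ip{Fu}{y}$. A proper function with stable coefficients is stable. Likewise, a stable function with all coefficients in $\theta\Hinf$, where $0\ne\theta\in\Hinf$, is $\theta$ times a stable function. In both cases the resulting sesquilinear map into $\Hinf$ is separately continuous by the closed graph theorem, and hence bounded.

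The plant $P$ maps $U$ to $Y$, the controller $C$ maps $Y$ to $U$, and the signal generator $\Theta$ maps a third Hilbert space to $Y$. All three are proper. We use the definitions of \cite{LQ,Laa}.

\begin{definition}
\begin{enumerate}
\item $C$ \emph{stabilizes} $P$ if $I-PC$ has a proper inverse $S$ and
\[
H(P,C):=\begin{pmatrix}S&SP\\ CS&I+CSP\end{pmatrix}
\]
is stable.
\item $C$ is \emph{robustly regulating} if it stabilizes $P$, and $(I-P'C)^{-1}\Theta$ is stable for every plant $P'$ that it stabilizes. The \emph{robust regulation problem} is solvable if such a $C$ exists.
\end{enumerate}
\end{definition}

No factorization of the plant will be needed. If $C$ stabilizes $P$, put
\[
Z=Z(P,C):=\begin{pmatrix}I\\ C\end{pmatrix}S\begin{pmatrix}I&-P\end{pmatrix},\qquad
N:=\pi_Y(I-Z),\qquad D:=\pi_U(I-Z).
\]
Stability of $Z$ is equivalent to that of $H(P,C)$. We have $Z^2=Z$ and $N=PD$. For $s\in\C_+$, define
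\[
\Gr(s):=\ker Z(s)=\operatorname{ran}(I-Z(s)),\qquad \Nu(s):=\{u\in U:(0,u)\in\Gr(s)\}.
\]
These spaces do not depend on $C$. Indeed, if $Z'$ comes from another stabilizing controller, then $Z'(I-Z)=Z(I-Z')=0$ on a half-plane, and so on $\C_+$. For a stable plant, $\Gr(s)=\{(P(s)u,u):u\in U\}$ and $\Nu(s)=\ker P(s)$. We call $\Nu(s)$ the space of \emph{redundant inputs}.

A \emph{right inverse} of $P$ at $s$ is a bounded operator $R:Y\to U$ such that $(y,Ry)\in\Gr(s)$ for all $y$. In that case $N(s)\binom{I}{R}=I$. Conversely, if $N(s)V=I$, then $D(s)V$ is a right inverse of $P$ at $s$.

\begin{lemma}\label{lem:loop}
Let $C$ stabilize $P$.
\begin{enumerate}
\item Let $V$ be stable and let $I-NV$ have a proper inverse. Then the controller $C':=(C-DV)(I-NV)^{-1}$ stabilizes $P$, and
\[
Z(P,C')=Z-(I-Z)V\pi_YZ .
\]
\item For every constant $L:Y\to Y\oplus U$ of small norm, $C$ stabilizes a plant $P'$ with $(I-P'C)^{-1}=S+\pi_YZL(I-S)$.
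\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $N=PD$, we have $I-PC'=(I-PC)(I-NV)^{-1}$. Hence
\[
Z(P,C')=\begin{pmatrix}I-NV\\ C-DV\end{pmatrix}S\begin{pmatrix}I&-P\end{pmatrix}=Z-(I-Z)V\pi_YZ ,
\]
which is stable.

(2) Write $\begin{pmatrix}I&-P\end{pmatrix}(I+LN)=\begin{pmatrix}T_1&-T_2\end{pmatrix}$. For small $L$, the function $T_1$ has a proper inverse, and we put $P':=T_1^{-1}T_2$. From $N\binom{I}{C}=0$ we get $T_1-T_2C=I-PC$. Thus $(I-P'C)^{-1}=ST_1$, and $Z(P',C)=Z(I+LN)$ is stable. Its upper left entry is the stated function.
\end{proof}

We shall use three known results on the unit disc $\D$. Let $m$ be normalized arc length on $\T=\partial\D$, and let $\|\cdot\|_2$ be the norm of $L^2(m)$. A \emph{test polynomial} is a vector-valued polynomial in $\bar z$ that vanishes at $0$.

\begin{theorem}\label{thm:known}
\begin{enumerate}[\rm(A)]
\item {\rm(Nehari--Page \cite{Pag,Nik})} Let $Q$ be a bounded operator-valued function on $\T$. Its distance from the bounded analytic functions is the supremum of $|\int\ip{Qf}{\xi}\,dm|$ over analytic polynomials $f$ and test polynomials $\xi$ with $\|f\|_2,\|\xi\|_2\le1$.
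\item {\rm(Toeplitz corona theorem \cite{SNF,Nik})} Let $F$ be bounded, analytic and operator-valued. Suppose that for every analytic polynomial $h$ there is $f\in H^2$ with $Ff=h$ and $\|f\|_2\le M\|h\|_2$. Then $F$ has an analytic right inverse bounded by $M$.
\item {\rm(Rosenblum, Tolokonnikov \cite{Ros,Nik})} Let $w$ be analytic with values in a Hilbert space, and let $0<\delta\le\|w\|\le1$. There is an analytic function $\ell$ with values in the dual space such that $\ell(w)=1$ and $\|\ell\|$ is bounded by a constant depending only on $\delta$.
\end{enumerate}
\end{theorem}

Finally, let $d\mu=\frac2\pi\log\frac1{|z|}\,dA$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For $g$ smooth on $\overline\D$, Green's formula reads
\begin{equation}\label{eq:green}
\int_\T g\,dm-g(0)=\int_\D\partial\db g\,d\mu .
\end{equation}
In particular, $\|f'\|_\mu\le\|f\|_2$ for analytic $f$, and $\|\db\xi\|_\mu\le\|\xi\|_2$ for antianalytic $\xi$.

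\section{The internal model principle}\label{sec:imp}

An operator-valued generator may have different instabilities in infinitely many directions. We show that a robust controller must model all of them by one scalar function. Let
\[
\mathcal I:=\{a\in\Hinf: a\Theta\text{ is stable}\}.
\]

\begin{lemma}\label{lem:den}
If $\mathcal I\ne\{0\}$, then $\mathcal I=\theta\Hinf$ for some $\theta$ with $\|\theta\|_\infty\le1$.
\end{lemma}

\begin{proof}
Fix $0\neq a\in\mathcal I$ and put $F:=\diag(a,a\Theta)$. Let $b$ be the greatest common inner divisor of the coefficients of $F$. On the imaginary axis $|a|\le\|F\|\le\|F\|_\infty$ almost everywhere, so there is an outer function $o$ with $|o|=\|F\|$ there. The coefficients of $F_0:=F/(bo)$ belong to the Smirnov class, and $\|F_0\|=1$ on the axis. Hence $F_0$ is stable, and $\theta:=a/(bo)$ lies in $\mathcal I$ and has norm at most $1$.

If $a'\in\mathcal I$, then $(a'/\theta)F_0=\diag(a',a'\Theta)$ is stable. Therefore $a'/\theta$ is bounded on the axis. Its inner denominator, in lowest terms, divides every coefficient of $F_0$, and so is constant. Thus $a'/\theta\in\Hinf$.
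\end{proof}

We call such a $\theta$ a \emph{denominator} of $\Theta$. For scalar $\Theta$ it is the denominator of a weakly coprime factorization. The next theorem extends the internal model principles of \cite{LQ,Laa}, and its use of rank one perturbations follows \cite{Laa}.

\begin{theorem}\label{thm:imp}
Let $C$ stabilize $P$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $C$ is robustly regulating.
\item $\Theta$ has a denominator $\theta$, and $\theta^{-1}\begin{pmatrix}S&SP\end{pmatrix}$ is stable.
\item $\Theta$ has a denominator $\theta$, and $\theta(A+BC)=I$ for some stable $A$ and $B$.
\end{enumerate}
If they hold, then $\theta^{-1}$ is proper.
\end{theorem}

\begin{proof}
Assume (i). Then $S\Theta$ is stable. By Lemma~\ref{lem:loop}(2), $\pi_YZL\Theta$ is stable for all small constant $L$, and by linearity for all constant $L$. Taking $L$ of rank one shows that the product of any coefficient of $\pi_YZ$ and any coefficient of $\Theta$ is stable. So every coefficient of $\pi_YZ=\begin{pmatrix}S&-SP\end{pmatrix}$ lies in $\mathcal I$. Since $S\neq0$, Lemma~\ref{lem:den} gives (ii).

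If (ii) holds, take $A=\theta^{-1}S$ and $B=-\theta^{-1}SP$ to obtain (iii).

Assume (iii). Let $C$ stabilize $P'$, and put $S'=(I-P'C)^{-1}$. Then $S'\Theta=(AS'+BCS')\,\theta\Theta$ is stable, which proves (i). Finally, $\theta^{-1}I=A+BC$ is proper.
\end{proof}

By (ii), a robustly regulating controller also rejects every input disturbance $d$ for which $\theta d$ is stable.

\section{Solvability of the robust regulation problem}\label{sec:solv}

By Theorem~\ref{thm:imp}, the problem has no solution unless $\Theta$ has a denominator $\theta$ with $\theta^{-1}$ proper. \emph{In Sections~\ref{sec:solv} and~\ref{sec:tz} we assume this and fix $\theta$.} Put
\[
\Omega_\eta:=\{s\in\C_+:|\theta(s)|<\eta\}.
\]
For small $\eta$ this set lies in a vertical strip. Its components are simply connected by the maximum principle. The \emph{cost} of a robustly regulating controller is
\[
J(P,C):=\max\left\{\|H(P,C)\|_\infty,\ \left\|\theta^{-1}\begin{pmatrix}S&SP\end{pmatrix}\right\|_\infty\right\}.
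\]

The first lemma passes from $\Omega_\eta$ to the whole half-plane. In this section, $c$ denotes absolute constants.

\begin{lemma}\label{lem:ext}
Let $\theta\in\Hinf$ with $\|\theta\|_\infty\le1$, let $0<\eta\le1$, and let $F$ be stable. Suppose that $R$ is analytic on $\Omega_\eta$, with $FR=I$ and $\|R\|\le M$ there. Then $\theta X+FV=I$ for some stable $X$ and $V$ with
\[
\|V\|_\infty\le cM\eta^{-3},\qquad \|X\|_\infty\le c\,(1+M\|F\|_\infty)\,\eta^{-3}.
\]
\end{lemma}

\begin{proof}
Map $\C_+$ conformally onto $\D$. It suffices to treat $\theta(rz)$, $F(rz)$ and $R(rz)$ for $r<1$, since we may then take a pointwise weak operator limit along a sequence $r\to1$. So we may assume that the hypotheses hold on a neighbourhood of $\overline\D$.

Fix $\psi,\psi_1\in C_c^\infty(\D)$ with values in $[0,1]$, such that $\psi=1$ near $0$ and $\psi_1=1$ on the support of $\psi$. Put $\chi=\psi(\theta/\eta)$, $\chi_1=\psi_1(\theta/\eta)$ and $k(\zeta)=\db\psi(\zeta)/\zeta$. The function
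\[
G:=\frac{\db\chi}{\theta}\,R=\eta^{-2}\,k(\theta/\eta)\,\overline{\theta'}\,R,
\]
extended by zero, is smooth near $\overline\D$. A Cauchy transform gives a smooth $Q_0$ with $\db Q_0=G$.

Take $f$ and $\xi$ as in Theorem~\ref{thm:known}(A), and put $v=Rf$ on $\Omega_\eta$. From $\theta'f=(\theta f)'-\theta f'$ we get $\|\theta'f\|_\mu\le2$. In the same way, $\|\theta'\xi\|_\mu\le2$. Expanding the derivative and absorbing the cross term gives
\[
\partial\db\big(\chi_1^2\|v\|^2\big)\ge\tfrac12\chi_1^2\|v'\|^2-c\,\eta^{-2}M^2|\theta'|^2\|f\|^2 .
\]
Hence $\|\chi_1v'\|_\mu\le cM/\eta$ by \eqref{eq:green}. Using \eqref{eq:green} again and then the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\int_\T\ip{Q_0f}{\xi}\,dm\Big|
&=\Big|\int_\D\partial\ip{Gf}{\xi}\,d\mu\Big|\\
&\le \frac{c}{\eta^{2}}\Big(\|\chi_1v'\|_\mu\|\theta'\xi\|_\mu+M\|\theta'f\|_\mu\|\db\xi\|_\mu\Big)
+\frac{cM}{\eta^{3}}\|\theta'f\|_\mu\|\theta'\xi\|_\mu\\
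&\le cM\eta^{-3}.
\end{align*}
We can therefore subtract a bounded analytic function from $Q_0$ to obtain a bounded $Q$ with $\db Q=G$ and $\|Q\|\le cM\eta^{-3}$ almost everywhere on $\T$. Set
\[
V:=\chi R-\theta Q,\qquad X:=\frac{1-\chi}{\theta}\,I+FQ .
\]
Then $\db V=0$, $\db X=0$ and $\theta X+FV=I$. The required bounds hold on $\T$, and hence on $\D$.
\end{proof}

We can now prove the solvability criterion.

\begin{theorem}\label{thm:solv}
Let $C$ stabilize $P$, and put $\gamma:=1+\|H(P,C)\|_\infty$. The robust regulation problem is solvable if and only if $P$ has a bounded analytic right inverse on $\Omega_\eta$ for some $\eta>0$. More precisely:
\begin{enumerate}
\item A robustly regulating controller of cost $J$ yields an analytic right inverse on $\Omega_{1/(2J)}$ that is bounded by $2J$.
\item Suppose that $\eta\le1$, that $\Omega_\eta$ lies in a vertical strip, and that $P$ has an analytic right inverse bounded by $M$ on $\Omega_\eta$. Then some robustly regulating controller has cost at most $c\,\gamma^2(1+M)\,\eta^{-3}$.
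\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $C'$ be the controller and put $S'=(I-PC')^{-1}$. The first column of $I-Z(P,C')$ is $\binom{I-S'}{-C'S'}$, and its range lies in $\Gr(s)$. On $\Omega_{1/(2J)}$ we have $\|S'\|\le\frac12$. So $R=-C'S'(I-S')^{-1}$ has the required properties.

(2) Let $R$ be the right inverse, and choose $\tau>0$ with $\tau\re s\le1$ on $\Omega_\eta$. Apply Lemma~\ref{lem:ext} to $e^{-\tau s}N$ and $e^{\tau s}\binom{I}{R}$. Since $\|Z\|_\infty$ and $\|I-Z\|_\infty$ are at most $\gamma$, we obtain $\theta X+NV=I$, where $V=e^{-\tau s}V_0$ and
\[
\|V_0\|_\infty\le c\,(1+M)\,\eta^{-3},\qquad \|X\|_\infty\le c\,\gamma\,(1+M)\,\eta^{-3}.
\]
The factor $e^{-\tau s}$ makes $\|NV\|\le\frac12$ on a half-plane. So Lemma~\ref{lem:loop}(1) gives a stabilizing controller $C'$, with
\[
\|Z(P,C')\|_\infty\le\gamma+\gamma^2\|V\|_\infty,\qquad
\pi_YZ(P,C')=(I-NV)\pi_YZ=\theta X\pi_YZ .
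\]
By Theorem~\ref{thm:imp}, $C'$ is robustly regulating. The same two formulas bound its cost.
\end{proof}

Dropping analyticity from the criterion gives the uniform form of Davison's condition.

\begin{definition}
A stabilizable plant satisfies the \emph{transmission zero condition} if there are $\eta>0$ and $M$ such that
\begin{equation}\label{eq:tz}
\text{$P$ has a right inverse of norm at most $M$ at each $s\in\Omega_\eta$.}\tag{TZ}
\end{equation}
\end{definition}

For a stable plant, \eqref{eq:tz} says that $P(s)P(s)^*\ge M^{-2}I$ on $\Omega_\eta$. The next corollary isolates what this condition leaves out.

\begin{corollary}\label{cor:proj}
Let $P$ be stabilizable. The robust regulation problem is solvable if and only if, for some $\eta>0$, condition \eqref{eq:tz} holds and there is a bounded analytic function $\Pi$ on $\Omega_\eta$ such that $\Pi(s)$ is a projection of $U$ onto $\Nu(s)$. In particular, \eqref{eq:tz} is sufficient if $\Nu(s)=\{0\}$ on $\Omega_\eta$.
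\end{corollary}

\begin{proof}
If $R$ is a right inverse of $P$ at $s$, then
\begin{equation}\label{eq:proj}
\Pi u:=\big(D(s)-RN(s)\big)(0,u)
\end{equation}
is a projection onto $\Nu(s)$. Necessity therefore follows from Theorem~\ref{thm:solv}.

Conversely, assume \eqref{eq:tz}. Let $s_0\in\Omega_\eta$ and let $V_0$ be a right inverse of $N(s_0)$. Near $s_0$, the function
\begin{equation}\label{eq:loc}
R_0(s):=D(s)V_0\big(N(s)V_0\big)^{-1}
\end{equation}
is an analytic right inverse of $P$. Two right inverses at $s$ differ by a map into $\Nu(s)$. Hence $R:=(I-\Pi)R_0$ is a right inverse that does not depend on which right inverse $R_0$ is used. It is analytic on $\Omega_\eta$ and bounded by $(1+\|\Pi\|_\infty)M$, so Theorem~\ref{thm:solv} applies.
\end{proof}

\section{The transmission zero condition}\label{sec:tz}

This section determines when \eqref{eq:tz} alone implies solvability. The first theorem covers every plant that has a closed loop which is bounded and analytic on some half-plane $\re s>-\eps$.

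\begin{theorem}\label{thm:uc}
Suppose that $H(P,C)$ is uniformly continuous on $\C_+$ in the operator norm for some stabilizing controller $C$. Then the robust regulation problem is solvable if and only if the transmission zero condition holds.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Let \eqref{eq:tz} hold on $\Omega=\Omega_\eta$. We may assume that $\Omega$ lies in a vertical strip and is not empty. The function $N$ extends to a uniformly continuous function on $\overline{\C_+}$. Hence there is $r>0$ such that the operators $N(a)$, for $a\in\overline{\C_+}$ with $\dist(a,\Omega)<r$, have uniformly bounded right inverses.

Let $\mathcal A$ be the Banach algebra of bounded analytic $\mathcal L(Y)$-valued functions on $\Omega$. Let $\mathcal J$ be the closure of the right ideal of all products $NV$, with $V$ bounded and analytic on $\Omega$. If $\mathcal J=\mathcal A$, then some $NV$ is invertible in $\mathcal A$, and Theorem~\ref{thm:solv} applies to $DV(NV)^{-1}$.

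If $T$ is a bounded operator on a nonzero Banach space and $\zeta$ is a boundary point of its spectrum, then $T-\zeta$ is not onto. So it suffices to show that multiplication by $e^{-s}-\zeta$ maps $\mathcal A/\mathcal J$ onto itself for every $\zeta\in\C$. A right ideal whose closure contains $I$ is all of $\mathcal A$. We therefore need only prove that $I$ lies in the closure of $\mathcal J+(e^{-s}-\zeta)\mathcal A$.

If $\zeta=0$ or $|\zeta|>1$, then $e^{-s}-\zeta$ is invertible in $\mathcal A$. Otherwise write $\zeta=e^{-a}$ with $\re a\ge0$. For $k\in\mathbb Z$ put
\[
a_k=a+2\pi ik,\qquad f(s)=e^{a-s}-1,\qquad p_k(s)=\frac{f(s)^2}{(s-a_k)^2}.
\]
On $\C_+$ we have $|f(s)|\le c_a\min(1,|s-a_k|)$ for all $k$, so $\sum|p_k|$ is bounded. The partial fraction expansion of $\sinh^{-2}$ gives $\sum p_k=1+f$.

Let $\Lambda=\{k:\dist(a_k,\Omega)<r\}$. Choose uniformly bounded right inverses $V_k$ of $N(a_k)$ for $k\in\Lambda$, and put $V=\sum_{k\in\Lambda}p_kV_k$. Then
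\begin{equation}\label{eq:allan}
NV-(1+f)I=\sum_{k\in\Lambda}p_k\,\big(N-N(a_k)\big)V_k-\sum_{k\notin\Lambda}p_k\,I .
\end{equation}
On the right, replace $N$ by the Lipschitz function $N(\cdot+t)$, where $t>0$. The resulting error tends to zero uniformly as $t\to0$. After this replacement, the factor multiplying $p_k$ has norm at most $c_t\min(1,|s-a_k|)$ on $\Omega$. For $k\notin\Lambda$ this holds because $|s-a_k|\ge r$. The modified sum therefore stays bounded on $\Omega$ after division by $f$.

Thus \eqref{eq:allan} lies in the closure of $f\mathcal A=(e^{-s}-\zeta)\mathcal A$. Since $NV\in\mathcal J$, the claim follows.
\end{proof}

Without continuity there is a second obstruction. Suppose that \eqref{eq:tz} holds on $\Omega_\eta$ and that the spaces $\Nu(s)$ are finite-dimensional there. By \eqref{eq:proj} and \eqref{eq:loc}, they have local analytic bases $u_1,\dots,u_j$. The \emph{curvature}
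\[
\kappa:=\Delta\log\|u_1\wedge\dots\wedge u_j\|\ \ge 0
\]
does not depend on the basis. We put $\kappa=0$ where $j=0$. Let $g_\eta(s,\cdot)$ be the Green function of $-\Delta$ for the component of $\Omega_\eta$ containing $s$, extended by zero. The next theorem combines Corollary~\ref{cor:proj} with a form of the projection criterion of \cite{TW09}, for which we include a short argument.

\begin{theorem}\label{thm:curv}
Let $P$ be stabilizable. Suppose that \eqref{eq:tz} holds on $\Omega_{\eta_0}$ and that $\dim\Nu(s)\le k<\infty$ there. The robust regulation problem is solvable if and only if, for some $\eta\in(0,\eta_0]$, the function
\[
K_\eta(s):=\int_{\Omega_\eta}g_\eta(s,\zeta)\,\kappa(\zeta)\,dA(\zeta)
\]
is bounded on $\Omega_\eta$.
\end{theorem}

\begin{proof}
We show that $K_\eta$ is bounded exactly when the projection of Corollary~\ref{cor:proj} exists. It suffices to work on one component, where $\dim\Nu(s)=j\ge1$, with bounds that do not depend on the component.

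Let $\Pi$ be such a projection. Its $j$th exterior power has rank one. Locally it is the map $\ell(\cdot)w$, where $w=u_1\wedge\dots\wedge u_j$ and $\ell$ is analytic with $\ell(w)=1$. The logarithm of its norm is $\varphi=\log\|w\|+\log\|\ell\|$. Thus $\Delta\varphi\ge\kappa$ and $0\le\varphi\le k\log\|\Pi\|_\infty$. The Riesz decomposition of $\varphi$ gives $K_\eta\le k\log\|\Pi\|_\infty$.

Conversely, let $K_\eta$ be bounded. The function $\log\|u_1\wedge\dots\wedge u_j\|+K_\eta$ is harmonic. So we can rescale the local bases to make $w=u_1\wedge\dots\wedge u_j$ satisfy $\|w\|=e^{-K_\eta}$. This determines $w$ up to a unimodular constant, and $w$ therefore continues analytically to the simply connected component. By a conformal map and Theorem~\ref{thm:known}(C), there is an analytic $\ell$ with $\ell(w)=1$, bounded in terms of $\sup K_\eta$. Define
\[
\Pi u:=\sum_{i=1}^j\ell(u_1\wedge\dots\wedge u_{i-1}\wedge u\wedge u_{i+1}\wedge\dots\wedge u_j)\,u_i .
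\]
The sum is multilinear and alternating in $u_1,\dots,u_j$, so it depends on them only through $w$. It defines an analytic projection onto $\Nu(s)$. Choosing the $u_i$ orthogonal at a given point shows that $\|\Pi\|\le k\|\ell\|$.
\end{proof}

The following plants show that this obstruction occurs. For $\alpha>0$, define $P_\alpha(s)$ on $L^2(0,\infty)$ by
\begin{equation}\label{eq:plant}
(P_\alpha(s)u)(x):=u(x)-\alpha\,x^{-\frac{\alpha+1}2}\int_0^x e^{-s(x-t)}\,t^{\frac{\alpha-1}2}\,u(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:plant}
The plant $P_\alpha$ is stable, and for every $s\in\C_+$,
\[
(1+\alpha)^{-1}I\le P_\alpha(s)P_\alpha(s)^*\le I .
\]
The kernel of $P_\alpha(s)$ is spanned by $w_s(x)=x^{(\alpha-1)/2}e^{-sx}$, which satisfies $\|w_s\|^2=\Gamma(\alpha)(2\re s)^{-\alpha}$.
\end{lemma}

\begin{proof}
The integral kernel in \eqref{eq:plant} is dominated by the one for $s=0$, which defines a bounded operator by Hardy's inequality. So $P_\alpha$ is bounded and weakly analytic, and hence stable.

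Conjugating by the unitary maps $u\mapsto e^{i\omega x}u$ and $u\mapsto\sqrt a\,u(ax)$ replaces $s$ by $s+i\omega$ and by $as$, respectively. It is therefore enough to consider $s=\frac12$. Direct integration gives
\[
P_\alpha(\tfrac12)\,(x^jw_{1/2})=\frac{j}{j+\alpha}\,x^jw_{1/2},\qquad j=0,1,2,\dots
\]
Recall the Laguerre polynomials
\[
L_n^{\beta}(x)=\sum_{j=0}^n\frac{\Gamma(n+\beta+1)\,(-x)^j}{(n-j)!\,j!\,\Gamma(j+\beta+1)},\qquad\beta>-1 .
\]
The functions $e_n^\beta=x^{\beta/2}e^{-x/2}L_n^\beta$, $n\ge0$, form an orthogonal basis of $L^2(0,\infty)$, with $\|e_n^\beta\|^2=\Gamma(n+\beta+1)/n!$. Comparing coefficients, we get
\[
P_\alpha(\tfrac12)\,e_0^{\alpha-1}=0,\qquad
P_\alpha(\tfrac12)\,e_n^{\alpha-1}=-\frac{1}{n+\alpha}\,e_{n-1}^{\alpha+1}\quad(n\ge1).
\]
Thus $P_\alpha(\frac12)$ is onto, its kernel is spanned by $w_{1/2}$, and its nonzero singular values are $\sqrt{n/(n+\alpha)}$, $n\ge1$. The norm of $w_s$ is a Gamma integral.
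\end{proof}

Each $P_\alpha$ satisfies \eqref{eq:tz} for every generator and has only one redundant input. It turns out to be a universal test plant. Discs and distances in the next theorem refer to the hyperbolic metric of $\C_+$.

\begin{theorem}\label{thm:gen}
Let $Y$ be infinite-dimensional, identify it with $L^2(0,\infty)$, and let $\alpha>0$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item The robust regulation problem is solvable for every stabilizable plant with output space $Y$ that satisfies the transmission zero condition.
\item The problem is solvable for $P_\alpha$.
\item For some $\eta>0$, the discs contained in $\Omega_\eta$ have bounded radii.
\item $\theta$ is a unit of $\Hinf$ times a Carleson--Newman Blaschke product, that is, a Blaschke product whose zeros $a_j$, repeated according to multiplicity, satisfy
\[
\sup_{s\in\C_+}\sum_j\frac{\re s\,\re a_j}{|s+\bar a_j|^2}<\infty .
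\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:plant} shows that (i) implies (ii).

Assume (ii). The curvature of $P_\alpha$ is $\kappa=\frac\alpha2(\re s)^{-2}$, and some $K_\eta$ is bounded by Theorem~\ref{thm:curv}. Take a disc in $\Omega_\eta$, and map $\C_+$ conformally onto $\D$ so that it becomes $\{|z|<r\}$. Green functions increase with the domain. Hence the value of $K_\eta$ at the centre is at least
\[
\frac1{2\pi}\int_{|z|<r}\log\frac r{|z|}\;\frac{2\alpha\,dA}{(1-|z|^2)^2}=\frac\alpha2\log\frac1{1-r^2}.
\]
This proves (iii).

Assume (iii). We claim that the diameters of the components of $\Omega_\eta$ tend to zero uniformly as $\eta\to0$. Otherwise there is $d>0$ such that, for each $n$, some component of $\Omega_{1/n}$ contains a point $s_n$ and meets every circle about $s_n$ of radius less than $d$. Choose automorphisms $\varphi_n$ of $\C_+$ with $\varphi_n(1)=s_n$. A subsequence of $\theta\circ\varphi_n$ converges locally uniformly. The limit has a zero on every small circle about $1$, so it vanishes identically. Then every $\Omega_\eta$ contains arbitrarily large discs, contrary to (iii).

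Now let a stabilizable plant satisfy \eqref{eq:tz}. In each component of $\Omega_\eta$, choose a point $s_0$ and a right inverse $V_0$ of $N(s_0)$ with $\|V_0\|\le1+M$. If $\eta$ is small, the claim and the Schwarz lemma give $\|N(s)V_0-I\|\le\frac12$ throughout every component. Then \eqref{eq:loc} defines a bounded analytic right inverse on $\Omega_\eta$, and Theorem~\ref{thm:solv} gives (i).

The equivalence of (iii) and (iv) is a familiar property of Blaschke products, and we recall the argument. Let $\rho_j(s)=|s-a_j|/|s+\bar a_j|$, where the $a_j$ are the zeros of $\theta$. Write
\[
\log\frac1{|\theta|}=h+\sum_j\log\frac1{\rho_j},\qquad \sigma:=h+\sum_j(1-\rho_j^2),
\]
with $h\ge0$ harmonic. Condition (iv) says that $\sigma$ is bounded. We have $\sigma\le2\log(1/|\theta|)$, and $\sigma$ changes by a bounded factor over a bounded distance. So (iii) implies (iv). Conversely, by Jensen's formula the mean of $\log(1/|\theta|)$ over the circle of pseudohyperbolic radius $\frac12$ about $s$ is
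\[
h(s)+\sum_j\log\frac1{\max(\rho_j(s),1/2)}\le\sigma(s).
\]
If (iv) holds and $\eta=e^{-\sup\sigma}$, then $\Omega_\eta$ contains no such circle.
\end{proof}

\begin{corollary}\label{cor:none}
If $\Theta$ extends analytically to $\C_+$ and is not stable, then $P_\alpha$ has no robustly regulating controller.
\end{corollary}

\begin{proof}
A zero of $\theta$ would be a zero of $\theta\Theta$, and dividing it out would contradict $\mathcal I=\theta\Hinf$. So $\theta$ has no zeros. Condition (iv) would then make $\theta$ a unit and $\Theta$ stable.
\end{proof}

\section{The cost of robust regulation}\label{sec:cost}

By Theorem~\ref{thm:uc}, a positive decay rate restores the sufficiency of \eqref{eq:tz}. We now measure how the cost grows as that rate tends to zero. The references are the polynomials of degree less than a fixed integer $q\ge1$:
\[
\Theta=s^{-q}I,\qquad\theta=\Big(\frac s{s+1}\Big)^q .
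\]
Fix $0<\delta<1$. Let $\mathcal P_\eps$ be the class of plants, between arbitrary separable Hilbert spaces, that are analytic for $\re s>-\eps$ and satisfy
\[
\|P(s)\|\le1\quad(\re s>-\eps),\qquad P(s)P(s)^*\ge\delta^2I\quad(s\in\C_+,\ |s|<1).
\]
The worst-case optimal cost is
\[
J^*(\eps):=\sup_{P\in\mathcal P_\eps}\ \inf_C\,J(P,C),
\]
where $C$ ranges over the robustly regulating controllers of $P$.

For square matrices in $\mathcal P_\eps$, Theorem~\ref{thm:solv} with $\eta=2^{-q}$ bounds the optimal cost in terms of $q$ and $\delta$ alone. For the whole class we need the following estimate. Its proof is the argument of \cite{TW05,TW09}, which we give in full because the factor $e^{K/2}$ matters.

\begin{lemma}\label{lem:sharp}
Let $F$ be bounded and analytic on a bounded simply connected domain, with $FF^*\ge\delta^2I$. Put $\Phi=F^*(FF^*)^{-1}$. Suppose that a smooth function $\varphi$ satisfies
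\[
0\le\varphi\le K,\qquad\|\Phi F'\|^2\le\partial\db\varphi ,
\]
where $K\ge1$. Then $F$ has an analytic right inverse bounded by $c\,\delta^{-1}Ke^{K/2}$, with an absolute constant $c$.
\end{lemma}

\begin{proof}
The hypotheses are conformally invariant. As in Lemma~\ref{lem:ext}, we may assume that they hold near $\overline\D$. Put $\rho=(\partial\db\varphi)^{1/2}$, and let $\Pi=I-\Phi F$ be the orthogonal projection onto $\ker F$. Then $\|\Phi\|\le\delta^{-1}$, and differentiation gives
\[
\db\Phi=\Pi\,(F')^*(FF^*)^{-1},\qquad\partial\Pi=-\Phi F'\Pi .
\]

Let $h$ be an analytic polynomial, let $\xi_0$ be a test polynomial, and put $\xi=\Pi\xi_0$. The vector $\partial\xi=-\Phi F'\xi$ is orthogonal to $\xi$, and $\|\partial\xi\|\le\rho\|\xi\|$. Differentiating $\ip{\xi}{\partial\xi}=0$ gives $\ip{\xi}{\partial\db\xi}=-\|\partial\xi\|^2$. Hence, for every smooth real function $\psi$,
\[
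\partial\db\big(e^\psi\|\xi\|^2\big)=e^\psi\Big(\|\db\xi+(\db\psi)\xi\|^2+(\partial\db\psi)\|\xi\|^2-\|\partial\xi\|^2\Big).
\]
Apply \eqref{eq:green}, first with $\psi=(1+1/K)\varphi$ and then with $\psi=0$. This yields
\[
\|\rho\xi\|_\mu^2\le Ke^{K+1}\|\xi\|_2^2,\qquad\|\db\xi\|_\mu^2\le(1+Ke^{K+1})\|\xi\|_2^2 .
\]
Similarly, $\partial\db(e^{\varphi/K}\|h\|^2)\ge K^{-1}\rho^2\|h\|^2$ gives $\|\rho h\|_\mu^2\le eK\|h\|_2^2$.

By \eqref{eq:green} and the identity $\Phi^*\Phi=(FF^*)^{-1}$,
\begin{align*}
\int_\T\ip{\Phi h}{\xi_0}\,dm&=\int_\D\partial\ip{(FF^*)^{-1}h}{F'\xi}\,d\mu\\
&=\int_\D\Big(\ip{\Phi h'-\Phi F'\Phi h}{\Phi F'\xi}+\ip{\Phi h}{\Phi F'\db\xi}\Big)\,d\mu .
\end{align*}
The modulus of this expression is at most
\[
\delta^{-1}\Big(\big(\|h'\|_\mu+\|\rho h\|_\mu\big)\|\rho\xi\|_\mu+\|\rho h\|_\mu\|\db\xi\|_\mu\Big)
\le c\,\delta^{-1}Ke^{K/2}\|h\|_2\,\|\Pi\xi_0\|_2 .
\]
The Riesz representation theorem now gives $v\in\Pi L^2$ with $\|v\|_2\le c\,\delta^{-1}Ke^{K/2}\|h\|_2$, such that $f:=\Phi h-v$ is orthogonal to all test polynomials. Then $f\in H^2$ and $Ff=h$. Theorem~\ref{thm:known}(B) completes the proof.
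\end{proof}

\begin{theorem}\label{thm:cost}
Define $\lambda$ by
\[
\frac1\lambda=\frac1q+\frac{2\delta^2}{1-\delta^2}.
\]
Then $J^*(\eps)=\eps^{-\lambda+o(1)}$ as $\eps\to0$. The same holds if the supremum defining $J^*$ is restricted to real rational matrices of arbitrary size. For constant references, $\lambda=(1-\delta^2)/(1+\delta^2)$.
\end{theorem}

\begin{proof}
Put $\alpha=\delta^{-2}-1$, so that $\lambda=q\alpha/(2q+\alpha)$. Throughout, $\eps$ is small and $c$ denotes positive constants independent of $\eps$ and of the plant.

\emph{Upper bound.} Let $P\in\mathcal P_\eps$. A contractive analytic function $F$ on $\D$ satisfies $F(0)F(0)^*+F'(0)F'(0)^*\le I$, by Parseval's identity. Transferring this to the half-plane $\re s>-\eps$ gives
\[
4(\re s+\eps)^2\,P'(s)P'(s)^*\le I-P(s)P(s)^* .
\]
On the unit half-disc, with $\Phi=P^*(PP^*)^{-1}$, we therefore have
\[
\|\Phi P'\|^2=\|(PP^*)^{-1/2}P'\|^2\le\frac{\alpha}{4(\re s+\eps)^2}.
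\]

Fix $0<\nu<\lambda/q$, and put $b=\eps^{\lambda/q}$ and $B=b\,\eps^{-\nu}<1$. The choice of $b$ gives $b^{-q}=(b/\eps)^{\alpha/2}=\eps^{-\lambda}$. Apply Lemma~\ref{lem:sharp} on $\{s\in\C_+:|s|<B\}$, with
\[
\varphi(s)=\alpha\log\frac{B+\eps}{\re s+\eps}.
\]
We obtain an analytic right inverse of $P$ there, bounded by
\[
c\,(B/\eps)^{\alpha/2}\log(1/\eps)\le c\,M,\qquad M:=\eps^{-\lambda-\nu\alpha}.
\]
Fix an integer $n\ge q$ with $n\nu\ge\lambda+\nu\alpha$, so that $(b/B)^nM\le1$. Put $\theta_1=(s/(s+B))^n$. If $|\theta_1(s)|<2^{-n}$, then $|s|<B$. Lemma~\ref{lem:ext} thus gives stable $X_1$ and $V_1$ with
\[
\theta_1X_1+PV_1=I,\qquad\|X_1\|_\infty+\|V_1\|_\infty\le cM .
\]

We now insert the scalar low-pass filter $g=1-\big(1-(b/(s+b))^n\big)^q$. On $\C_+$,
\[
|1-g|\le c\,\Big|\frac{s}{s+b}\Big|^q,\qquad|g|\le c\,\Big|\frac b{s+b}\Big|^n,\qquad\Big|\frac{s+1}{s+b}\Big|\le\frac1b .
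\]
It follows that $|(1-g)/\theta|\le c\,b^{-q}$ and $|g\theta_1/\theta|\le c\,(b/B)^n\,b^{-q}$. Put
\[
V=gV_1,\qquad X=\frac{1-g}{\theta}\,I+\frac{g\theta_1}{\theta}\,X_1 .
\]
Then $\theta X+PV=I$, with $\|V\|_\infty\le cM$ and $\|X\|_\infty\le c\,\eps^{-\lambda}$.

Since $g\to0$ uniformly as $\re s\to\infty$, the controller $C=-V(I-PV)^{-1}$ is proper. It gives $S=\theta X$ and $CS=-V$. So it is robustly regulating, with cost at most $c\,\eps^{-\lambda-\nu\alpha}$. As $\nu$ is arbitrarily small, the upper bound follows.

\emph{Lower bound.} By Lemma~\ref{lem:plant}, the plant $P(s)=P_\alpha(s+\eps)$ belongs to $\mathcal P_\eps$. A robustly regulating controller of cost at most $J$ gives stable functions $X=\theta^{-1}S$ and $V=-CS$ with
\begin{equation}\label{eq:bez}
\theta X+PV=I,\qquad\|X\|_\infty,\ \|V\|_\infty\le J .
\end{equation}
We use only \eqref{eq:bez}. It implies $J\ge\frac12$, so $r:=(2J)^{-1/q}\le1$.

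On the half-disc $\{s\in\C_+:|s|<r\}$ we have $\|\theta X\|\le\frac12$. There, $I-V(I-\theta X)^{-1}P$ is an analytic projection onto $\ker P(s)$, of norm at most $1+2J\le4J$. Write it as $\ell(\cdot)w$, where $w$ is the constant multiple of $w_{s+\eps}$ with norm $(\re s+\eps)^{-\alpha/2}$. Then $\ell$ is analytic and
\[
(\re s+\eps)^{\alpha/2}\le\|\ell(s)\|\le4J\,(\re s+\eps)^{\alpha/2}.
\]
Let $t=1/\log(1/\eps)$. Seen from the point $tr$, the semicircular part of the boundary has harmonic measure $\omega=\frac4\pi\arctan t\le2t$. Since $\log\|\ell\|$ is subharmonic and bounded,
\[
(tr)^{\alpha/2}\le\|\ell(tr)\|\le4J\,\big(\eps^{1-\omega}\,2^{\omega}\big)^{\alpha/2}\le c\,J\,\eps^{\alpha/2}.
\]
Substituting the value of $r$, we obtain
\begin{equation}\label{eq:low}
J\ge c\,\big(\eps\log(1/\eps)\big)^{-q\alpha/(2q+\alpha)} .
\end{equation}

\emph{Rational plants.} Fix $\delta_1\in(\delta,1)$, and put $\alpha_1=\delta_1^{-2}-1$ and $P(s)=P_{\alpha_1}(s+\eps)$. Let $E_n$ be the orthogonal projection onto the span of the first $n$ vectors of a real orthonormal basis of $L^2(0,\infty)$. For fixed $n$, we have $E_nPE_k\to E_nP$ in norm as $k\to\infty$, locally uniformly on $\re s>-\eps$. Each $E_nPE_k$ is in turn the locally uniform limit of its Fej\'er means in the variable $(s+\eps-1)/(s+\eps+1)$. These means are real, rational and contractive on $\re s>-\eps$.

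Hence there are such rational matrices $P_n$, with $n$ rows, for which
\[
\|P_n-E_nP\|\le\min(1/n,\ \delta_1-\delta)
\]
on the unit half-disc. They belong to $\mathcal P_\eps$.

Suppose that every $P_n$ has a robustly regulating controller of cost at most $J$. Extending operators by zero, we get $\theta X_n+P_nV_n=E_n$ with $\|X_n\|_\infty,\|V_n\|_\infty\le J$. Along a subsequence, $X_n$ and $V_n$ converge pointwise in the weak operator topology to stable functions. On the unit half-disc, $P_n^*\to P^*$ strongly. The limits therefore satisfy \eqref{eq:bez} there, and hence on $\C_+$. So \eqref{eq:low} holds with $\alpha_1$ in place of $\alpha$. Letting $\delta_1\downarrow\delta$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The first example describes the plant $P_1$ in the time domain. The second applies the positive results to frequencies that are not separated. The third is a generator that no plant can track robustly.

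\begin{example}
The plant $P_1$ is the transfer function of the transport equation
\[
v_t+v_x=u,\qquad v(t,0)=0,\qquad y=u-\frac vx,\qquad x>0,
\]
with input and output in $L^2(0,\infty)$. By dominated convergence, $P_1$ is strongly continuous on the closed right half-plane. The steady-state gain $P_1(0)$ is the identity minus the Hardy averaging operator. The Mellin transform turns it into multiplication by $(i\tau-\frac12)/(i\tau+\frac12)$, so it is unitary. Every $P_1(i\omega)$ is unitarily equivalent to it.

Thus the plant is stable and lossless, and $P_1P_1^*\ge\frac12I$ on the whole closed right half-plane. By Theorem~\ref{thm:gen}, it has a robustly regulating controller for the growing signals generated by $(s-1)^{-1}I$. By Corollary~\ref{cor:none}, it has none for $s^{-1}I$, for $(s^2+1)^{-1}I$, or for $(1-e^{-s})^{-1}I$.

The damped plants $P_1(s+\eps)$ can track constants, by Theorem~\ref{thm:uc}. The proof of Theorem~\ref{thm:cost} shows that their optimal cost is $\eps^{-1/3+o(1)}$.
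\end{example}

\begin{example}
Let $\theta=\frac14(1-e^{-s})(1-e^{-\sqrt2s})$ and $\Theta=\theta^{-1}I$. This generator produces, among other signals, the sums of two signals with periods $1$ and $\sqrt2$. Let $P$ be bounded and analytic for $\re s>-\eps$, with arbitrary input and output spaces. As $\eta\to0$, the sets $\Omega_\eta$ shrink uniformly to the imaginary zeros of $\theta$. By Theorem~\ref{thm:uc}, the problem is solvable if and only if there is $\delta>0$ such that
\[
P(i\omega)P(i\omega)^*\ge\delta^2I\qquad\text{for all }\omega\in2\pi\mathbb Z\cup\sqrt2\,\pi\mathbb Z .
\]
\end{example}

\begin{example}
Let $Y=\ell^2$ and $\Theta=\diag\big((s-1-1/k)^{-1}\big)_{k\ge1}$. Each output has to follow a single exponential. If $a\Theta$ is stable, then $a$ vanishes at all the points $1+1/k$, so $a=0$. Thus $\Theta$ has no denominator, and by Theorem~\ref{thm:imp} no plant has a robustly regulating controller.
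\end{example}

\section{Concluding Remarks}\label{sec:end}

For proper systems between separable Hilbert spaces and $\Hinf$ stability, the internal model principle keeps its classical form, but the solvability condition does not. What is needed is a bounded analytic right inverse of the plant on the set where the denominator of the generator is small. Pointwise right inverses are enough when there are no redundant inputs, when a stable closed loop is uniformly continuous, or when the generator is of Carleson--Newman type. In general they are not enough, even with one redundant input. For rational plants of growing size, the same obstruction appears as the power law of Theorem~\ref{thm:cost}.

Two questions remain open. With infinitely many redundant inputs, Corollary~\ref{cor:proj} is still exact, but we have no scalar test like that of Theorem~\ref{thm:curv}. We have also not determined the factor $\eps^{o(1)}$ in Theorem~\ref{thm:cost}.

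\end{document}
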